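# A QUADRATIC MEAN BARRIER FOR THE VISCOSITY APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the coefficient $\gamma$ may be in the viscosity scheme of Razani and Yazdi for equilibrium and fixed point problems. The scheme contains an $\alpha$-contraction and a strongly positive self-adjoint operator, whose lowest min-max values we denote by $\mu_1\le\mu_2\le\mu_3$. The known theorem requires $\gamma\alpha<\mu_1$. Put $q=\sqrt{(\mu_1^2+\mu_2^2)/2}$. Whenever $\gamma\alpha>q$, we construct a problem whose variational inequality has a unique solution, together with bounded iterates that stay away from it. Conversely, if $\mu_2^2\le4\mu_1\mu_3$ and $\gamma\alpha<q$, then under the usual control conditions every bounded sequence of iterates is relatively compact and clusters only at solutions. It converges strongly if the solution set contains no arc. Without the spectral condition, the same holds for $\gamma\alpha\le0.97q$.

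**Key Words and Phrases:** Equilibrium problem, nonexpansive mapping, viscosity approximation method, nonmonotone variational inequality, Bendixson criterion.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 37B20.

## 1. Introduction

Let $H$ be a real Hilbert space of dimension at least two and let $C\subset H$ be nonempty, closed and convex. For a bifunction $\phi:C\times C\to\mathbb R$, write
$$EP(\phi)=\{u\in C:\ \phi(u,y)\ge0\text{ for all }y\in C\}$$
for the solution set of the equilibrium problem. A mapping is nonexpansive if it is $1$-Lipschitz, and an $\alpha$-contraction if it is $\alpha$-Lipschitz with $\alpha\in(0,1)$. The fixed point set of $T$ is $F(T)$. Throughout, $A$ is a self-adjoint operator on $H$ with $\|A\|\le1$ and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$.

Moudafi [10] used a contraction $f$ to select a fixed point of a nonexpansive mapping $T$. Marino and Xu [9] brought in the operator $A$ through the iteration
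$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n,\qquad 0<\gamma<\bar\gamma/\alpha.$$
Takahashi and Takahashi [15] and Ceng and Yao [5] adapted the viscosity method to equilibrium problems. Razani and Yazdi [11] combined these features in the scheme
$$\begin{cases}\phi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\ y_n=(1-\gamma_n)x_n+\gamma_nW_nu_n,\\ x_{n+1}=\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_ny_n,\end{cases}\tag{1.1}$$
where $u_n\in C$ and $W_n$ is the $W$-mapping of nonexpansive mappings $T_1,T_2,\dots$. Under the assumptions on $\phi$ and $W_n$ recalled in Section 2, their result is as follows.

**Theorem 1.1** [11, Theorem 2.11]. *Suppose $F=\bigcap_nF(T_n)\cap EP(\phi)\neq\emptyset$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n,\gamma_n$ bounded away from $0$ and $1$. Let $\liminf r_n>0$, $\gamma_{n+1}-\gamma_n\to0$ and $r_{n+1}-r_n\to0$. If $0<\gamma<\bar\gamma/\alpha$, then $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $x^*=P_F(I-A+\gamma f)x^*$.*

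The equation for $x^*$ is equivalent to the variational inequality
$$x^*\in F,\qquad\langle(A-\gamma f)x^*,x-x^*\rangle\ge0\quad\text{for all }x\in F.\tag{1.2}$$
We denote its solution set by $S$. The bound on $\gamma$ makes $A-\gamma f$ strongly monotone, and strong monotonicity is also the basis of the methods of Yamada [17] and Tian [16]. The recent papers [19, 20] examine other hypotheses of viscosity schemes, namely those on the resolvent parameters and the weights. Nonconvex selection problems are treated in [4, 12], by different algorithms and for gradient operators.

On the other hand, (1.1) is related to the equation $x'=\gamma f(x)-Ax$. Let
$$\mu_k=\inf_{\dim E=k}\ \max_{x\in E,\ \|x\|=1}\langle Ax,x\rangle,$$
with $\mu_3=\infty$ if $\dim H=2$. Thus $\mu_1$ is the best value of $\bar\gamma$. For smooth $f$ on $\mathbb R^d$, the Bendixson criteria of Smith [14] and of Li and Muldowney [7] exclude periodic orbits of this equation when $\gamma\alpha<(\mu_1+\mu_2)/2$, because the flow then contracts areas. Area contraction cannot give a larger range. Indeed, for $f=\alpha I$, areas in the plane of the first two eigenvectors grow at the rate $2\gamma\alpha-\mu_1-\mu_2$.

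In this paper, we show that the relevant number is the quadratic mean. Put
$$q=\sqrt{\frac{\mu_1^2+\mu_2^2}2},\qquad\rho=\max\Big\{\frac{\mu_1}{\mu_2},\frac{\mu_2}{4\mu_3}\Big\},\qquad q_0=\frac{\rho\mu_1+\mu_2}{\sqrt{2+2\rho^2}}.\tag{1.3}$$
Bounded sequences generated by (1.1) approach $S$ when $\gamma\alpha<q_0$ (Theorem 2.9), and need not do so when $\gamma\alpha>q$ (Theorem 2.10). The two numbers coincide if $\mu_2^2\le4\mu_1\mu_3$, and $q_0>0.97q$ for every $A$.

The proof uses three known ideas: spanning surfaces [7, 14], circulation and Stokes' theorem [3], and asymptotic pseudotrajectories [1]. The new step is an inequality for closed curves in $F$, which balances circulation against the growth of area measured in a second inner product.

## 2. Main results

The bifunction $\phi$ is assumed to satisfy the following conditions for $x,y,z\in C$:

$(A_1)$ $\phi(x,x)=0$;

$(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;

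$(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

$(A_4)$ $\phi(x,\cdot)$ is convex and lower semicontinuous.

We take the nonexpansive mappings $T_n$ and the $\alpha$-contraction $f$ to be defined on $H$, so that (1.1) always makes sense. Self-mappings of $C$ are covered by composing them with the metric projection $P_C$. Given $0<\lambda_n\le b<1$, set
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.$$
We assume $F=\bigcap_nF(T_n)\cap EP(\phi)\ne\emptyset$ and $\gamma>0$. The sequences $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1]$ and $r_n>0$ are assumed to satisfy
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\limsup\beta_n<1,\quad\liminf\gamma_n>0,\quad\liminf r_n>0.\tag{2.1}$$
These are our *standing assumptions*. The control conditions of Theorem 1.1 imply (2.1).

For $x\in F$, let $\mathcal T_x$ be the closure of $\bigcup_{t>0}t(F-x)$, and let $\mathcal N_x$ be its polar, the normal cone. We need four known results.

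**Lemma 2.1** [6]. *The first line of (1.1) determines a unique $u_n=T_{r_n}x_n$. Each resolvent $T_r$ is firmly nonexpansive, and $F(T_r)=EP(\phi)$. In particular, $F$ is closed and convex.*

**Lemma 2.2** [13]. *The limit $Wx=\lim_nW_nx$ exists, $W$ is nonexpansive, and $F(W)=\bigcap_nF(T_n)$.*

The convergence is uniform on bounded sets, since $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-p\|$ for $p\in F$.

**Lemma 2.3** [18]. *For $x\in F$ and $y\in H$, $(P_F(x+hy)-x)/h\to P_{\mathcal T_x}y$ strongly as $h\downarrow0$.*

**Lemma 2.4** [2, Chapter III]. *If $V:H\to H$ is Lipschitz and $p\in F$, there is a unique locally Lipschitz $X:[0,\infty)\to F$ such that $X(0)=p$ and $V(X)-X'\in\mathcal N_X$ almost everywhere.*

From now on,
$$\ell=\gamma\alpha,\qquad V=\gamma f-A,\qquad v(x)=P_{\mathcal T_x}Vx\quad(x\in F).$$
The mapping $v$ is Borel by Lemma 2.3. Moreau's decomposition gives
$$Vx-v(x)\in\mathcal N_x,\qquad\|v(x)\|=\operatorname{dist}(Vx,\mathcal N_x)\le\|Vx\|,$$
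so $S=\{x\in F:v(x)=0\}$.

If a curve $\Gamma$ in $F$ is differentiable at an interior parameter, then $\pm\Gamma'\in\mathcal T_\Gamma$ there, and hence $\Gamma'\perp\mathcal N_\Gamma$. The curves of Lemma 2.4, which we call *orbits*, therefore satisfy $X'=v(X)$ almost everywhere.

If $\mu_1<\mu_2$, the min-max theorem provides a unit eigenvector $e$ for $\mu_1$, and the first two min-max values of $A$ on $e^\perp$ are $\mu_2,\mu_3$. If $\mu_1=\mu_2$, let $e$ be any unit vector. In both cases,
$$\langle Vx-Vy,x-y\rangle\le-(\mu_2-\ell)\|x-y\|^2+\mu_2\langle x-y,e\rangle^2.\tag{2.2}$$
Note also that $0<\rho\le1$ and $q_0\le q\le\mu_2$.

Define an operator $M$, a second inner product and its area element by
$$Mx=x-(1-\rho)\langle x,e\rangle e,\qquad\langle x,y\rangle_*=\langle M^{-1}x,y\rangle,\qquad|x\wedge y|_*^2=\|x\|_*^2\|y\|_*^2-\langle x,y\rangle_*^2.$$
If $\|x\|=1$ and $s=\langle x,e\rangle^2$, then $|Mx\wedge x|_*^2=s(1-s)(1-\rho)^2/\rho$. This gives the following form of Kantorovich's inequality:
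$$|Mx\wedge x|_*\le\kappa_0\|x\|^2\quad(x\in H),\qquad\kappa_0=\frac{1-\rho}{2\sqrt\rho}.\tag{2.3}$$
Below, $K$ denotes a positive constant which may change from line to line.

**Lemma 2.5.** *Let $\ell<q_0$. There exist $\kappa>\kappa_0$ and $c>0$ with the following property. Let $\Pi$ be a two-dimensional subspace with a $*$-orthonormal basis $t_1,t_2$. Let $B_0:\Pi\to H$ be linear with $\|B_0\|\le\ell$, and put $B=B_0-A$ on $\Pi$. Then*
$$\langle Bt_1,t_1\rangle+\langle Bt_2,t_2\rangle+\kappa\,|\langle Bt_1,t_2\rangle-\langle Bt_2,t_1\rangle|\le-c.\tag{2.4}$$

*Proof.* The left side does not depend on the $*$-orthonormal basis, so we may take $t_2\perp e$. Then $\|t_2\|=1$ and $t_1=\xi e+w$, where $w$ is orthogonal to $e$ and $t_2$. With $\sigma=\|w\|^2\in[0,1]$, we have
$$\xi^2=\rho(1-\sigma),\qquad a:=\|t_1\|^2=\rho+(1-\rho)\sigma.$$

We first estimate the contribution of $B_0$. In the orthonormal basis $t_1/\sqrt a,\ t_2$, the compression of $B_0$ to $\Pi$ is a matrix of norm at most $\ell$. In (2.4) it is paired with one of the matrices
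$$Z=\begin{pmatrix}a&\mp\kappa\sqrt a\\ \pm\kappa\sqrt a&1\end{pmatrix}.$$
The sum of the singular values of $Z$ is
$$D_\kappa=\big(\operatorname{tr}Z^TZ+2\det Z\big)^{1/2}=\sqrt{(1+a)^2+4\kappa^2a}.$$
So $B_0$ contributes at most $\ell D_\kappa$.

Since $A$ is self-adjoint, it contributes only $-N$, where $N=\langle At_1,t_1\rangle+\langle At_2,t_2\rangle$. Put $\theta=\max\{1,1/(4\rho)\}$, so that $\theta\mu_2\le\mu_3$ by (1.3). We claim that
$$N\ge\rho\mu_1+\mu_2+\sigma(\theta\mu_2-\rho\mu_1).\tag{2.5}$$
If $\mu_1=\mu_2$, then $\rho=\theta=1$ and (2.5) is clear. Otherwise,
$$N=\mu_1\xi^2+\langle Aw,w\rangle+\langle At_2,t_2\rangle.$$
Here $\langle At_2,t_2\rangle\ge\mu_2$, which settles the case $w=0$. If $w\neq0$, the compression of $A$ to the span of $w,t_2$ has trace at least $\mu_2+\mu_3$. The last two terms of $N$ then add up to at least $\sigma(\mu_2+\mu_3)+(1-\sigma)\mu_2$, and (2.5) follows.

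From (2.5), $\mu_1\le\rho\mu_2$ and $\theta-\rho^2\ge1-\rho$, we obtain
$$\frac{N^2}{q_0^2}\ge2(1+\rho^2)\Big(1+\sigma\frac{\theta-\rho^2}{1+\rho^2}\Big)^2\ge2(1+\rho^2)+4(\theta-\rho^2)\sigma+(1-\rho)^2\sigma^2.$$
On the other hand, with $Q(\rho)=1-\rho+3\rho^2+\rho^3$, expansion gives
$$D_{\kappa_0}^2=2(1+\rho^2)+\Big(\frac{Q(\rho)}\rho-4\rho^2\Big)\sigma+(1-\rho)^2\sigma^2.$$
The polynomial $Q$ is convex on $[0,1]$, with $Q(0)=1$, $Q(1/4)<1$ and $Q(1)=4$. Hence $Q(\rho)\le\max\{1,4\rho\}=4\rho\theta$, and so $N\ge q_0D_{\kappa_0}$.

Thus the left side of (2.4) is at most $\ell D_\kappa-q_0D_{\kappa_0}$. At $\kappa=\kappa_0$ this is at most $\ell-q_0<0$. Since $a\in[\rho,1]$, it remains uniformly negative for $\kappa$ slightly larger than $\kappa_0$. $\square$

When $\ell<q_0$, we fix such a $\kappa$. For a Lipschitz curve $\Gamma$ in $F$, defined on a compact interval, put
$$J(\Gamma)=\int\Big(\kappa\langle v(\Gamma),\Gamma'\rangle-|Mv(\Gamma)\wedge\Gamma'|_*\Big)\,dt.$$
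This quantity is additive under concatenation, and
$$|J(\Gamma)|\le K\sup\|v(\Gamma)\|\cdot\operatorname{length}(\Gamma).\tag{2.6}$$
By (2.3), every piece $X$ of an orbit satisfies
$$J(X)\ge(\kappa-\kappa_0)\int\|X'\|^2dt.\tag{2.7}$$

**Lemma 2.6.** *If $\ell<q_0$, then $J(\Gamma)\le0$ for every closed Lipschitz curve $\Gamma$ in $F$.*

*Proof.* For a Lipschitz mapping $\Sigma$ of the closed unit disc of $\mathbb R^2$ into $H$, let
$$\operatorname{area}\Sigma=\iint j_\Sigma,\qquad j_\Sigma=|\partial_1\Sigma\wedge\partial_2\Sigma|_*.$$
Let $\mathcal A(\Gamma)$ be the infimum of these areas over all $\Sigma$ with boundary curve $\Gamma$. A cone over $\Gamma$ shows that it is finite.

Fix such a $\Sigma$. At almost every point, both $\Sigma$ and $\gamma f\circ\Sigma$ are differentiable, and
$$\|D(\gamma f\circ\Sigma)\zeta\|\le\ell\|D\Sigma\,\zeta\|\quad\text{for all }\zeta\in\mathbb R^2.$$
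Hence $D(V\circ\Sigma)=B\,D\Sigma$, where $B=B_0-A$ and $B_0$ is a linear mapping of norm at most $\ell$ on the range of $D\Sigma$.

If this range is a plane with $*$-orthonormal basis $t_1,t_2$, then the area element of $\Sigma_h=\Sigma+hMV\circ\Sigma$ is
$$j_{\Sigma_h}=j_\Sigma\big(1+h\langle Bt_1,t_1\rangle+h\langle Bt_2,t_2\rangle+O(h^2)\big).$$
The remainder is uniform in the point and in $\Sigma$. Moreover, Green's formula, applied coordinatewise, gives
$$\int\langle V\Gamma,\Gamma'\rangle\,dt=\iint\big(\langle B\partial_1\Sigma,\partial_2\Sigma\rangle-\langle B\partial_2\Sigma,\partial_1\Sigma\rangle\big).$$
The last integrand has absolute value $j_\Sigma|\langle Bt_1,t_2\rangle-\langle Bt_2,t_1\rangle|$. Where $D\Sigma$ has rank less than two, this integrand and both area elements vanish. Lemma 2.5 now shows that, for all sufficiently small $h>0$ independently of $\Sigma$,
$$\operatorname{area}\Sigma_h+h\kappa\int\langle V\Gamma,\Gamma'\rangle\,dt\le\operatorname{area}\Sigma.$$

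Let $P^*$ denote metric projection for the $*$-norm, and put $\Gamma_h=P_F^*(\Gamma+hMV\Gamma)$. The mapping $P_F^*$ is $*$-nonexpansive, so it does not increase area. Therefore
$$h\kappa\int\langle V\Gamma,\Gamma'\rangle\,dt\le\mathcal A(\Gamma)-\mathcal A(\Gamma_h).$$
Attaching the annulus $(1-s)\Gamma+s\Gamma_h$, $0\le s\le1$, to a disc spanning $\Gamma_h$ gives a disc spanning $\Gamma$. So the right side is at most the area of this annulus. The functions $w_h=(\Gamma_h-\Gamma)/h$ are uniformly bounded, and we obtain
$$\kappa\int\langle V\Gamma,\Gamma'\rangle\,dt\le\int|w_h\wedge\Gamma'|_*\,dt+K\int\|\Gamma_h'-\Gamma'\|_*\,dt.\tag{2.8}$$

Let $h\downarrow0$. We have $\Gamma_h\to\Gamma$ uniformly and $\|\Gamma_h'\|_*\le(1+Kh)\|\Gamma'\|_*$ almost everywhere. Hence $\Gamma_h'\to\Gamma'$ weakly in $L^2$, and the norm bound makes the convergence strong. By Lemma 2.3 for the $*$-inner product, $w_h\to w:=P^*_{\mathcal T_\Gamma}(MV\Gamma)$ pointwise. Thus (2.8) yields
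$$\kappa\int\langle V\Gamma,\Gamma'\rangle\,dt\le\int|w\wedge\Gamma'|_*\,dt.\tag{2.9}$$

Finally, fix an interior parameter at which $\Gamma'$ exists, and write $V\Gamma=v(\Gamma)+\nu$ with $\nu\in\mathcal N_\Gamma$. Then
$$\langle V\Gamma,\Gamma'\rangle=\langle v(\Gamma),\Gamma'\rangle,\qquad P^*_{\mathcal T_\Gamma}(M\nu)=0.$$
For $s\in\mathbb R$ we have $\mathcal T_\Gamma+s\Gamma'=\mathcal T_\Gamma$, and hence
$$\|w-s\Gamma'\|_*=\|P^*_{\mathcal T_\Gamma}(MV\Gamma-s\Gamma')-P^*_{\mathcal T_\Gamma}(M\nu)\|_*\le\|Mv(\Gamma)-s\Gamma'\|_*.$$
Minimizing over $s$ gives $|w\wedge\Gamma'|_*\le|Mv(\Gamma)\wedge\Gamma'|_*$. Together with (2.9), this proves the lemma. $\square$

**Lemma 2.7.** *Let $\ell<q_0$. Suppose $p_0,p_1\in F$ satisfy $\|v(p_i)\|\le\delta$ and $|\langle p_0-p_1,e\rangle|\le\delta$. Then some Lipschitz curve $\Gamma$ in $F$ from $p_0$ to $p_1$ has $|J(\Gamma)|\le K\delta^2$, where $K$ is independent of $p_0,p_1,\delta$.*

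*Proof.* Put $\nu_i=Vp_i-v(p_i)\in\mathcal N_{p_i}$. Since $\langle\nu_0-\nu_1,p_0-p_1\rangle\ge0$, (2.2) gives
$$(\mu_2-\ell)\|p_0-p_1\|^2\le\mu_2\delta^2+2\delta\|p_0-p_1\|.$$
Hence $\|p_0-p_1\|\le K\delta$, and then $\|\nu_0-\nu_1\|\le K\delta$. For $s\in[0,1]$, let
$$a(s)=(1-s)(p_0+\nu_0)+s(p_1+\nu_1),\qquad\Gamma(s)=P_Fa(s).$$
This curve joins $p_0$ to $p_1$ and has length at most $K\delta$. The vector $a(s)-\Gamma(s)$ belongs to $\mathcal N_{\Gamma(s)}$ and is within $K\delta$ of $\nu_0$. Therefore $\|v(\Gamma(s))\|\le K\delta$, and (2.6) applies. $\square$

The next lemma connects (1.1) with the orbits. The choice of indices with a small decrease in part (ii) is in the spirit of Maingé [8]. Put $\tau_n=\sum_{i<n}\alpha_i$.

**Lemma 2.8.** *Let $\{x_n\}$ be generated by (1.1).*

*(i) If $f$ has bounded range, then $\{x_n\}$ is bounded.*

*(ii) If $\ell<\mu_2$ and $\{x_n\}$ is bounded, then it is relatively compact, and $\operatorname{dist}(x_n,F)$, $\|x_n-u_n\|$ and $\|x_{n+1}-x_n\|$ tend to zero.*

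*(iii) Under the assumptions of (ii), for each bounded $F_0\subset F$ there are $K$ and $\varepsilon_m\to0$ such that every orbit $X$ starting in $F_0$ satisfies*
$$\|x_n-X(\tau_n-\tau_m)\|\le K\|x_m-X(0)\|+\varepsilon_m\qquad\text{whenever }0\le\tau_n-\tau_m\le3.$$

*Proof.* Write $x_{n+1}=z_n+\alpha_ng_n$, where
$$z_n=\beta_nx_n+(1-\beta_n)W_ny_n,\qquad g_n=\gamma f(y_n)-AW_ny_n.$$
For $p\in F$, each of $u_n$, $y_n$, $W_ny_n$ and $z_n$ is within $\|x_n-p\|$ of $p$.

(i) For large $n$ we have $\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\mu_1$. Hence
$$\|x_{n+1}-p\|\le(1-\alpha_n\mu_1)\|x_n-p\|+\alpha_n\sup_y\|\gamma f(y)-Ap\|,$$
which gives boundedness.

(ii) Put $d_n=\|x_n-u_n\|+\|u_n-W_nu_n\|$. Firm nonexpansiveness of $T_{r_n}$ and the formula $W_n=(1-\lambda_1)I+\lambda_1T_1U_{n,2}$ give
$$\|W_nu_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2-\tfrac{1-\lambda_1}{\lambda_1}\|u_n-W_nu_n\|^2.$$
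By convexity and (2.1), there is $c_1>0$ such that, for large $n$ and all $p\in F$,
$$\|z_n-p\|^2\le\|x_n-p\|^2-c_1d_n^2.\tag{2.10}$$
Also $\|y_n-x_n\|\le d_n$ and $\|y_n-u_n\|\le d_n$, so $\|W_ny_n-x_n\|\le2d_n$. It follows that
$$\|z_n-x_n\|+\|g_n-Vx_n\|\le Kd_n.\tag{2.11}$$
Consequently, for large $n$ and for $p$ in a fixed bounded subset of $F$,
$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le-c_1d_n^2+2\alpha_n\langle Vx_n,x_n-p\rangle+K\alpha_n(d_n+\alpha_n)\le K\alpha_n.\tag{2.12}$$

We also use the following standard fact, as in [11]:
$$k_j\to\infty,\quad d_{k_j}\to0,\quad x_{k_j}\rightharpoonup p'\qquad\Longrightarrow\qquad p'\in F.\tag{2.13}$$
Indeed, $u_{k_j}\rightharpoonup p'\in C$ and $\|u_{k_j}-Wu_{k_j}\|\to0$, so $p'\in F(W)$ by demiclosedness. Next, $(A_2)$ gives $\phi(y,u_n)\le\langle y-u_n,u_n-x_n\rangle/r_n$, and hence $\phi(y,p')\le0$ for all $y\in C$ by $(A_4)$. For $y^t=ty+(1-t)p'$ we get $0=\phi(y^t,y^t)\le t\phi(y^t,y)$. Then $(A_3)$ gives $p'\in EP(\phi)$.

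For a sequence of indices $\mathbf n=(n_j)$ tending to infinity, define
$$R(\mathbf n)=\inf_{p\in F}\liminf_j\|x_{n_j}-p\|^2,\qquad R=\sup_{\mathbf n}R(\mathbf n)<\infty.$$
Passing to a subsequence does not decrease $R(\mathbf n)$. We show that $R=0$.

Fix $\delta\in(0,1)$ and choose $\mathbf n$ with $R(\mathbf n)\ge R-\delta^2$. By (2.1), for large $j$ there are $m_j<n_j$ with $m_j\to\infty$ and $\tau_{n_j}-\tau_{m_j}\to\delta$. After passing to a subsequence, some $p\in F$ satisfies $\|x_{m_j}-p\|^2\le R+\delta^2$ for all $j$. This $p$ lies in a bounded set independent of $\delta$, so the constants below do not depend on $\delta$. We have
$$\limsup_j\big(\|x_{m_j}-p\|^2-\|x_{n_j}-p\|^2\big)\le2\delta^2.$$
Hence, for large $j$, some $k_j\in[m_j,n_j)$ satisfies
$$\|x_{k_j}-p\|^2-\|x_{k_j+1}-p\|^2\le3\delta\alpha_{k_j}.$$
By (2.12), $d_{k_j}\to0$ and $\liminf_j\langle Vx_{k_j},x_{k_j}-p\rangle\ge-3\delta/2$. By (2.13), we may assume $x_{k_j}\rightharpoonup p'\in F$.

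Summing (2.12) over $[m_j,k_j)$ and over $[k_j,n_j)$ gives
$$\limsup_j\|x_{k_j}-p\|^2\le R+K\delta,\qquad\liminf_j\|x_{k_j}-y\|^2\ge R-K\delta\quad\text{for }y=p,p'.$$
Since $\|x_{k_j}-p\|^2-\|x_{k_j}-p'\|^2\to\|p-p'\|^2$, we get $\|p-p'\|^2\le K\delta$. Now (2.2) implies
$$-\tfrac32\delta\le\langle Vp,p'-p\rangle-(\mu_2-\ell)(R-K\delta)+\mu_2\langle p'-p,e\rangle^2.$$
Thus $R\le K\sqrt\delta$ for every $\delta\in(0,1)$, and $R=0$.

So, for every $\varepsilon>0$, every subsequence of $\{x_n\}$ has a further subsequence in a ball of radius $\varepsilon$ centered in $F$. A diagonal argument gives relative compactness and $\operatorname{dist}(x_n,F)\to0$. Taking $p=P_Fx_n$ in (2.10) gives $d_n\to0$, and (2.11) completes the proof of (ii).

(iii) Put $t_n=\tau_n-\tau_m$, $p_n=X(t_n)$ and $\nu=VX-X'$. Since $\|X'\|\le\|VX\|$, Gronwall's inequality bounds $X$, $X'$ and $\nu$ on $[0,3]$, uniformly for $X(0)\in F_0$. For $t_{n+1}\le3$,
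$$x_{n+1}-p_{n+1}=z_n-p_n+\int_{t_n}^{t_{n+1}}\big(g_n-VX(t)+\nu(t)\big)\,dt.$$
On this interval, by (ii) and (2.11),
$$g_n-VX(t)=Vx_n-Vp_n+o(1),\qquad z_n-p_n=P_Fx_n-X(t)+o(1),$$
uniformly as $m\to\infty$. Moreover, $\langle P_Fx_n-X(t),\nu(t)\rangle\le0$ and $\|z_n-p_n\|\le\|x_n-p_n\|$. Squaring therefore gives
$$\|x_{n+1}-p_{n+1}\|^2\le(1+K\alpha_n)\|x_n-p_n\|^2+\alpha_n\,o(1).$$
The discrete Gronwall inequality proves (iii). $\square$

We can now prove the convergence theorem.

**Theorem 2.9.** *Under the standing assumptions, let $\gamma\alpha<q_0$, with $q_0$ given by (1.3). Suppose the sequence $\{x_n\}$ generated by (1.1) is bounded, which is automatic if $f$ has bounded range. Then $\{x_n\}$ is relatively compact, $\|x_n-u_n\|\to0$, and the set of strong cluster points is a point of $S$ or a Lipschitz arc in $S$.*

*In particular, if $S$ contains no arc, then $\{x_n\}$ and $\{u_n\}$ converge strongly to a point $x^*=P_F(I-A+\gamma f)x^*$.*

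*Proof.* By Lemma 2.8, the sequence is relatively compact, $\|x_n-u_n\|\to0$, and all cluster points lie in $F$. Suppose a cluster point $\bar x$ is not in $S$. The orbit $X_0$ from $\bar x$ is then not constant on $[0,1]$, so
$$\mathcal E=\int_0^1\|X_0'\|^2dt>0.$$
We shall construct a closed curve that contradicts Lemma 2.6. Let $0<\delta<\min\{1,\sqrt{\mathcal E}\}$ and $\varepsilon>0$.

First, choose large indices $m<m'$ such that $x_m$ and $x_{m'}$ are close to $\bar x$ and $\tau_{m'}-\tau_m\ge1$. Since $\alpha_n<1$, there are indices $m=m_0<\dots<m_N=m'$ with
$$s_i=\tau_{m_{i+1}}-\tau_{m_i}\in[1,3].$$
Put $p_0=p_N=\bar x$ and $p_i=P_Fx_{m_i}$ for $0<i<N$. Let $X_i$ be the orbit from $p_i$, restricted to $[0,s_i]$. By Lemma 2.8, the indices $m,m'$ can be chosen so that
$$\|X_i(s_i)-p_{i+1}\|\le\varepsilon\qquad(0\le i<N).$$

Closing these gaps by segments gives a closed curve in $F$. It lies in a bounded set independent of $\delta$ and $\varepsilon$. By (2.6), each segment has $|J|\le K_1\varepsilon$ for a fixed $K_1$. We take
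$$\varepsilon=\frac{(\kappa-\kappa_0)\delta^2}{2K_1}.$$

Call $X_i$ *fast* if $\int_0^{s_i}\|X_i'\|^2dt\ge\delta^2$, and *slow* otherwise. The piece $X_0$ is fast. By (2.7), a fast piece and the segment following it together contribute at least $\frac12(\kappa-\kappa_0)\int\|X_i'\|^2dt$ to $J$.

Since $s_i\ge1$, each slow piece has a point at which $\|v\|\le\delta$. Mark one such point on each slow piece. The marked points lie in at most $K/\delta$ of the slabs
$$\{x:\ j\delta\le\langle x,e\rangle<(j+1)\delta\},\qquad j\in\mathbb Z.$$

Next, we shorten the curve. Follow it from $\bar x$. On reaching a marked point, pass by a curve from Lemma 2.7 to the last marked point in the same slab, which may be the same point, and continue from there. Each slab is used at most once.

The resulting closed curve $\Gamma$ consists of whole fast pieces with their following segments, including $X_0$, and of at most $K/\delta$ further blocks. Each block consists of the initial part of a slow piece, a curve from Lemma 2.7, the final part of a slow piece, and one segment. By (2.7), Lemma 2.7 and the choice of $\varepsilon$, each block contributes at least $-K\delta^2$. Hence
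$$J(\Gamma)\ge\tfrac12(\kappa-\kappa_0)\mathcal E-K\delta,$$
with $K$ independent of $\delta$. For small $\delta$ this contradicts Lemma 2.6. So every cluster point lies in $S$.

Finally, the cluster set is compact, and it is connected because $\|x_{n+1}-x_n\|\to0$. For $x,y\in S$ we have $\langle Vx-Vy,x-y\rangle\ge0$, so (2.2) gives
$$(\mu_2-\ell)\|x-y\|^2\le\mu_2\langle x-y,e\rangle^2.\tag{2.14}$$
Thus $x\mapsto\langle x,e\rangle$ is a bi-Lipschitz mapping of the cluster set onto a compact interval, which may be a single point. $\square$

The next theorem shows that the range of $\gamma\alpha$ cannot be extended past $q$, for any $A$ and any choice of the control sequences.

**Theorem 2.10.** *Let $A$, $\{\lambda_n\}$ and sequences satisfying (2.1) be given, and let $\gamma>0$ and $\alpha\in(0,1)$ satisfy $\gamma\alpha>q$. Take $C=H$ and $\phi=0$. There exist a plane $E$, nonexpansive mappings $T_n$ and an $\alpha$-contraction $f$ such that $F$ is the closed unit disc of $E$ and $S=\{0\}$, while for every $x_1\in E\setminus\{0\}$ the sequence (1.1) is bounded and $\inf_n\|x_n\|>0$.*

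*Proof.* Since
$$q^2=\Big(\frac{\mu_1+\mu_2}2\Big)^2+\Big(\frac{\mu_2-\mu_1}2\Big)^2,$$
we can choose $s>(\mu_1+\mu_2)/2$, $t>(\mu_2-\mu_1)/2$ and $\eta>0$ with $\sqrt{s^2+t^2}+2\eta\le\ell$. By the spectral theorem, there are orthonormal $e_1,e_2$ with $\|Ae_i-\mu_ie_i\|\le\eta$. Let $E$ be their span and $D$ its closed unit disc. In this basis, put
$$A_0=\begin{pmatrix}\mu_1&0\\0&\mu_2\end{pmatrix},\qquad B=\begin{pmatrix}s&-t\\t&s\end{pmatrix},\qquad L=B-A_0.$$
The matrix $L$ has positive trace and discriminant $(\mu_2-\mu_1)^2-4t^2<0$. So its eigenvalues are nonreal and have positive real part.

Take $T_1=P_D$ and $T_n=I$ for $n\ge2$. Then $F=D$, $u_n=x_n$ and $W_n=W=(1-\lambda_1)I+\lambda_1P_D$. Define $f$ by
$$\gamma f=BP_D+(A-A_0)P_EW.$$
The right side is $\ell$-Lipschitz, so $f$ is an $\alpha$-contraction. For $x\in D$ we have $Vx=Lx$. A nonzero solution of (1.2) would therefore be a real eigenvector of $L$, and hence $S=\{0\}$.

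For $x_n\in E$, the scheme reads
$$x_{n+1}=z_n+\alpha_n(BP_Dy_n-A_0Wy_n)\in E.$$
This is (1.1) in the space $E$, with the operator $A_0$ and the bounded contraction $BP_D/\gamma$. So the sequence is bounded by Lemma 2.8(i).

If $\|x_n\|>1$, then $y_n$, $Wy_n$ and $z_n$ are positive multiples of $u=x_n/\|x_n\|$. Also $P_Dy_n=u$ and $1\le\|Wy_n\|\le\|z_n\|$. Since $\mu_2\le1$,
$$\|x_{n+1}\|\ge\langle x_{n+1},u\rangle\ge\|z_n\|-\alpha_n\|Wy_n\|\ge1-\sup_k\alpha_k>0.$$
If $\|x_n\|\le1$, then $x_{n+1}=(I+\alpha_nL)x_n$. In suitable linear coordinates, $L$ is multiplication by a complex number with positive real part. This step therefore does not decrease the corresponding norm on $E$. The two cases together give $\inf_n\|x_n\|>0$. $\square$

We record two consequences.

**Corollary 2.11.** *Let $\ell^*(A)$ be the supremum of the numbers $l$ with the following property: for all data satisfying the standing assumptions and $\gamma\alpha\le l$, every bounded sequence generated by (1.1) satisfies $\operatorname{dist}(x_n,S)\to0$. If $\mu_2^2\le4\mu_1\mu_3$, in particular if $\mu_2\le4\mu_1$ or $\dim H=2$, then*
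$$\ell^*(A)=\sqrt{\frac{\mu_1^2+\mu_2^2}2}.$$
*For every $A$, we have $0.97q<\frac4{\sqrt{17}}\,q\le\ell^*(A)\le q$.*

*Proof.* Theorems 2.9 and 2.10 give $q_0\le\ell^*(A)\le q$. The ratio $q_0/q$ is the cosine of the angle between $(\mu_1,\mu_2)$ and $(\rho,1)$. If $\mu_2^2\le4\mu_1\mu_3$, then $\rho=\mu_1/\mu_2$ and the angle is zero. Otherwise $\mu_1/\mu_2<\rho\le1/4$, and the angle is less than $\arctan(1/4)$. $\square$

**Corollary 2.12.** *Under the standing assumptions, let $\gamma\alpha<q_0$ and let $f$ have bounded range. For all but countably many $c\in\mathbb R$, the scheme (1.1) with $f+ce$ in place of $f$ converges strongly, from every starting point, to a solution of the corresponding inequality (1.2).*

*Proof.* Let $S_c$ be the corresponding solution set. If it contains an arc, then by (2.14) its image under $\langle\cdot,e\rangle$ contains a nonempty open interval $I_c$. For $x\in S_c$ and $x'\in S_{c'}$, put $\xi=\langle x-x',e\rangle$. Adding the two variational inequalities and using (2.2), we get
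$$\mu_2\xi^2+\gamma(c-c')\xi\ge0.$$
If $c\ne c'$ and $I_c$ meets $I_{c'}$, we can take $\xi$ small and of sign opposite to $c-c'$, which is a contradiction. So the intervals $I_c$ are disjoint, and there are at most countably many of them. For every other $c$, Theorem 2.9 gives strong convergence. $\square$

**Remark 2.13.** Boundedness cannot be omitted from Theorem 2.9. If $\mu_1<\ell<q_0$, $C=H$, $\phi=0$, $T_n=I$, $f=\alpha I$ and $x_1=e$, then $x_{n+1}=(1+\alpha_n(\ell-\mu_1))x_n$ is unbounded. Our results do not decide the endpoint $\gamma\alpha=q$. When $\mu_2^2>4\mu_1\mu_3$, they locate $\ell^*(A)$ only within $[q_0,q]$.

## 3. Numerical Test

The following example can be computed by hand, and shows the transition in a single family of problems.

**Example 3.1.** Let $H=C=\mathbb R^2$, $\phi=0$, and let $D$ be the closed unit disc. Take $T_1=P_D$, $T_n=I$ for $n\ge2$, and
$$A=\begin{pmatrix}1/7&0\\0&1\end{pmatrix},\qquad R=\frac15\begin{pmatrix}4&-3\\3&4\end{pmatrix},\qquad f=\tfrac12RP_D.$$
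Then $\alpha=1/2$, $\ell=\gamma/2$, and
$$\mu_1=\frac17,\qquad\frac{\mu_1+\mu_2}2=\frac47,\qquad q_0=q=\frac57.$$
On $F=D$ we have $Vx=Lx$ with $L=\ell R-A$, where
$$\operatorname{tr}L=\frac85\Big(\ell-\frac57\Big),\qquad\det L=\Big(\ell-\frac15\Big)\Big(\ell-\frac57\Big).$$
Let the control sequences satisfy (2.1).

If $\ell<1/5$, both eigenvalues of $L$ have negative real part, so $S=\{0\}$. If $1/5<\ell<5/7$, then $L$ has one positive and one negative eigenvalue. In that case $S=\{0,w,-w\}$, where $w$ is a unit eigenvector for the positive eigenvalue. In both cases, Theorem 2.9 shows that (1.1) converges to a solution from every starting point.

If $\ell>5/7$, then $4\ell/5>4/7$ and $3\ell/5>3/7$. This is the construction of Theorem 2.10 with $A_0=A$. So $S=\{0\}$ again, but every sequence with $x_1\ne0$ stays away from $0$.

Thus Theorem 1.1 covers $\gamma<2/7$, and a criterion that guarantees area contraction for all $\frac12$-contractions stops at $\gamma=8/7$. The iterates in fact approach the solution set for all $\gamma<10/7$, and from nonzero starting points they fail to do so for all $\gamma>10/7$.

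## References

[1] M. Benaïm, M.W. Hirsch, *Asymptotic pseudotrajectories and chain recurrent flows, with applications*, J. Dynam. Differential Equations, **8**(1996), 141-176.

[2] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[3] S. Busenberg, P. van den Driessche, *A method for proving the non-existence of limit cycles*, J. Math. Anal. Appl., **172**(1993), 463-479.

[4] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari, *On the complexity of finding stationary points in nonconvex simple bilevel optimization*, arXiv:2507.23155.

[5] L.C. Ceng, J.C. Yao, *Hybrid viscosity approximation schemes for equilibrium problems and fixed point problems of infinitely many nonexpansive mappings*, Appl. Math. Comput., **198**(2008), 729-741.

[6] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117-136.

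[7] Y. Li, J.S. Muldowney, *On Bendixson's criterion*, J. Differential Equations, **106**(1993), 27-39.

[8] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[9] G. Marino, H.K. Xu, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **318**(2006), 43-52.

[10] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[11] A. Razani, M. Yazdi, *Viscosity approximation method for equilibrium and fixed point problems*, Fixed Point Theory, **14**(2013), no. 2, 455-472.

[12] S. Samadi, D. Burbano, F. Yousefian, *On iteratively regularized first-order methods for simple bilevel optimization*, arXiv:2504.08079.

[13] K. Shimoji, W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math., **5**(2001), 387-404.

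[14] R.A. Smith, *Some applications of Hausdorff dimension inequalities for ordinary differential equations*, Proc. Roy. Soc. Edinburgh Sect. A, **104**(1986), 235-259.

[15] S. Takahashi, W. Takahashi, *Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces*, J. Math. Anal. Appl., **331**(2007), 506-515.

[16] M. Tian, *A general iterative algorithm for nonexpansive mappings in Hilbert spaces*, Nonlinear Anal., **73**(2010), 689-694.

[17] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, 473-504.

[18] E.H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, In: Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 237-424.

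[19] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454.

[20] *Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems*, preprint, arXiv:2612.42517.
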